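# The Price of Snapshots: Tight Bounds for SVRG with a Lipschitz Hessian

Claude

*Autonomous unpublished manuscript*

## Abstract

Stabilized SVRG (Ge et al., 2019) finds an $\epsilon$-second-order stationary point of a sum of $n$ smooth functions with $\widetilde O(n^{2/3}/\epsilon^2+n/\epsilon^{1.5})$ stochastic gradients. We determine how far this can be improved while keeping the SVRG gradient estimate. For $\epsilon\ge 1/n$ the answer is $\widetilde\Theta(n+n^{2/3}/\epsilon^{11/6})$. The lower bound holds for every randomized algorithm with nearly linear memory that evaluates each sampled function at one new point and at its snapshots. A simple variant of SVRG attains it, with no negative curvature search and no assumption on the individual Hessians. Thus both terms in the guarantee of Stabilized SVRG can be reduced polynomially, but a polynomial gap to recursive variance reduction must remain.

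## 1 Introduction

Many nonconvex learning problems are solved once we find a point with small gradient and no significant negative curvature. When the objective is an average of $n$ functions, variance reduction lowers the cost of finding such a point. The basic method is SVRG (Johnson and Zhang, 2013). It occasionally computes a full gradient at a *snapshot* $\tilde x$, and in between uses the estimate

$$v=\nabla f_i(x)-\nabla f_i(\tilde x)+\nabla f(\tilde x).\tag{1}$$

Reddi et al. (2016) and Allen-Zhu and Hazan (2016) bounded its cost for reaching a small gradient by $O(n+n^{2/3}/\epsilon^2)$. Assuming a Lipschitz Hessian, Ge et al. (2019) showed that two small changes, perturbation and stabilization, give a second-order guarantee at an extra cost of $\widetilde O(n/\epsilon^{1.5})$. The accelerated methods of Agarwal et al. (2017) and Allen-Zhu and Li (2018) pay this term as well.

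The faster rates known at moderate accuracy replace (1) by a recursive estimate (Nguyen et al., 2017; Fang et al., 2018; Li, 2019). For $\epsilon\ge1/n$ the optimal cost over all algorithms is $\widetilde\Theta(n+\sqrt n/\epsilon^2)$ (Peng et al., 2026; Zhou, 2026). This leaves open whether the estimate (1) is the obstacle. The term $n^{2/3}/\epsilon^2$ comes from an analysis that never uses the Lipschitz Hessian, and SVRG admits many other modifications, such as momentum, averaging, adaptive steps or several snapshots. What is the best that any of them can do?

In this paper we answer the question for $\epsilon\ge1/n$, up to logarithmic factors (Table 1). At $\epsilon=n^{-1/2}$, for example, the guarantee of Stabilized SVRG is $n^{21/12}$, the best possible variant costs $n^{19/12}$, and the best unrestricted algorithm costs $n^{18/12}$.

| Algorithm or bound | Stochastic gradients | Guarantee | Snapshot method |
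|---|---|---|---|
| SVRG (Reddi et al., 2016; Allen-Zhu and Hazan, 2016) | $O(n^{2/3}/\epsilon^2)$ | 1st-order | yes |
| Stabilized SVRG (Ge et al., 2019) | $\widetilde O(n^{2/3}/\epsilon^2+n/\epsilon^{1.5})$ | 2nd-order | yes |
| SSRGD (Li, 2019) | $\widetilde O(\sqrt n/\epsilon^2+n/\epsilon^{1.5})$ | 2nd-order | no |
| PathVR (Zhou, 2026) | $\widetilde O(\sqrt n/\epsilon^2)$ | 2nd-order | no |
| Lower bound (Peng et al., 2026; Zhou, 2026) | $\Omega(\sqrt n/\epsilon^2)$ | 1st-order | any algorithm |
| **Lazy SVRG (this paper)** | $\widetilde O(n^{2/3}/\epsilon^{11/6})$ | 2nd-order | yes |
| **Lower bound (this paper)** | $\widetilde\Omega(n^{2/3}/\epsilon^{11/6})$ | 1st-order | any, with nearly linear memory |

*Table 1: Bounds for $\epsilon\ge1/n$, omitting an additive $n$. Snapshot methods are defined in Section 2.3.*

Our lower bound is a chain of hidden directions in the tradition of Carmon et al. (2020) and Arjevani et al. (2023). Like Peng et al. (2026) and Wu et al. (2026), we use flat gates and a mutual information bound for each link. Charging a bounded memory against many independent variables is a standard idea (see, e.g., Shamir, 2014). The new ingredient is a chain that drives the queries away from the span of all snapshots at linear speed, while every hidden direction is exposed to the same noise.

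Our upper bound applies the ball-controlled SGD of Fang, Lin and Zhang (2019) to the estimate (1). Snapshots are triggered by distance, much as in Zhou (2026). We give a short self-contained analysis, based on the quadratic decomposition of Fang, Lin and Zhang and the coupling of Jin et al. (2017).

## 2 Preliminaries

### 2.1 Notations

We write $\|\cdot\|$ for Euclidean and operator norms, $D^rF$ for the $r$-th derivative, and $P_V$ for the orthogonal projection onto $V$. The letters $c,C$ denote positive absolute constants that may change between lines. The notation $\widetilde O,\widetilde\Omega$ hides polylogarithmic factors in the parameters, including the dimension $d$. Information is measured in nats.

### 2.2 Finite-Sum Objective and Stationary Points

We minimize $f=\frac1n\sum_{i=1}^nf_i$ over $\mathbb R^d$, starting from the origin.

**Assumption 1.** Every $\nabla f_i$ is $L$-Lipschitz, $\nabla^2f$ is $\rho$-Lipschitz, and $f(0)-\inf f\le\Delta$.

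Ge et al. (2019) also assume that every $\nabla^2f_i$ is $\rho'$-Lipschitz. Our upper bound does not need this, and our lower bound holds even with $\rho'=\rho$.

**Definition 1.** A point $x$ is an $\epsilon$-second-order stationary point if $\|\nabla f(x)\|\le\epsilon$ and $\lambda_{\min}(\nabla^2f(x))\ge-\sqrt{\rho\epsilon}$.

Throughout, we write

$$\gamma=\sqrt{\rho\epsilon},\qquad \kappa=L/\gamma,\qquad \mathcal K=\sqrt\rho\,\Delta/\epsilon^{1.5}.$$

We assume $\kappa\ge1$, since otherwise the curvature condition is vacuous. In this notation the guarantee of Stabilized SVRG is $\widetilde O((n^{2/3}\kappa+n)\mathcal K)$.

### 2.3 Snapshot Methods

**Definition 2.** A *snapshot method with $S$ bits of memory* has at most $2^S$ states. Each state specifies a finite list of snapshot points, a point $x\in\mathbb R^d$, and one of three actions.

1. **Snapshot** (cost $n$). The method sees $f_i(x)$ and $\nabla f_i(x)$ for all $i$, and may add $x$ to the list.
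2. **Sample** (cost 1). A fresh uniform index $i$ is drawn. The method sees $i$, and the value and gradient of $f_i$ at $x$ and at every listed point.
3. **Output** $x$ and stop.

The next state is an arbitrary measurable, randomized function of the current state and of what was seen. The list starts empty. Points may be dropped freely, but they enter only through a snapshot.

Computation within a transition is unrestricted. SVRG, Perturbed SVRG and Stabilized SVRG are snapshot methods for any step sizes, minibatch sizes and stopping rules. So are their variants with momentum, clipping or coordinatewise scaling. With polylogarithmically many bits per coordinate, they use $S=\widetilde O(d)$.

Recursive estimates are excluded because they evaluate one sample at two new points. The memory bound prevents a method from imitating them by storing many samples and waiting for an index to recur.

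## 3 Our Results: A Lower Bound and Lazy SVRG

### 3.1 The Lower Bound

Our main result is a trade-off between snapshots and samples.

**Theorem 1.** There are absolute constants $c,C>0$ with the following property. Let $\mathcal K\ge C$, $1\le m\le cn$ and $d\ge(Cn\mathcal K)^2$, and let $k\ge C$ be an integer. Consider a snapshot method on $\mathbb R^d$ with $md$ bits of memory that uses at most

$$c\,\mathcal K/k\ \text{ snapshots}\qquad\text{and}\qquad c\,\mathcal K\min\{\kappa^2k^2,\ n/m\}\ \text{ samples}.$$

Then there is a finite sum satisfying Assumption 1, with every $\nabla^2f_i$ being $\rho$-Lipschitz, on which the output has $\|\nabla f\|>\epsilon$ with probability at least $9/10$.

### 3.2 Lazy SVRG

Algorithm 1 attains this trade-off. It works in *rounds*, each of which ends when the iterate has moved distance $r$. One snapshot serves for distance $kr$, even if the iterates pass many saddle points on the way.

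> **Algorithm 1: Lazy SVRG$(k,\eta,T,r,\delta)$**
>
> 1. Set $x_0\leftarrow0$, $\tilde x\leftarrow0$ and $\tilde g\leftarrow\nabla f(0)$.
> 2. *(Start of a round.)* If $\|x_0-\tilde x\|>kr$, set $\tilde x\leftarrow x_0$ and $\tilde g\leftarrow\nabla f(\tilde x)$.
> 3. Draw $\theta$ uniformly from the ball of radius $\delta$ about the origin.
> 4. For $t=0,\dots,T-1$:
>    - Draw $i$ uniformly, and set $v_t\leftarrow\nabla f_i(x_t)-\nabla f_i(\tilde x)+\tilde g$.
>    - Set $x_{t+1}\leftarrow x_t-\eta v_t+\theta\,\mathbf 1_{t=0}$.
>    - If $\|x_{t+1}-x_0\|>r$, set $x_0\leftarrow x_{t+1}$ and go to Step 2.
> 5. Return $\hat x=\frac1T\sum_{t<T}x_t$.

For a failure probability $\zeta\in(0,1)$, let $\iota=C_0\log(2dk\kappa(1+\mathcal K)/\zeta)$ with $C_0$ a large constant. We choose

$$T=\lceil\iota^7\kappa^2k^2\rceil,\qquad \eta=\frac{\iota^2}{\gamma T},\qquad r=\frac{\gamma}{\iota^3\rho},\qquad \delta=\eta\rho r^2.\tag{2}$$

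To fit Definition 2, we store $\tilde g$ with error at most $\rho r^2$, and round each iterate to a fixed grid with error at most $\delta e^{-2\iota}$.

**Theorem 2.** Under Assumption 1, for every integer $k\ge1$, with probability at least $1-\zeta$ Lazy SVRG returns an $\epsilon$-second-order stationary point using

$$\widetilde O(1+\mathcal K/k)\ \text{ snapshots},\qquad \widetilde O\big((1+\mathcal K)\kappa^2k^2\big)\ \text{ samples},$$

and $O(\iota d)$ bits of memory.

Balancing the two costs gives $k\approx(n/\kappa^2)^{1/3}$.

**Corollary 3.** Let $L^2/(n\rho)\le\epsilon\le L^2/\rho$ and $\mathcal K\ge C$, and let $d\ge(Cn\mathcal K)^2$. For snapshot methods with $\widetilde O(d)$ bits of memory, the optimal cost of finding an $\epsilon$-second-order stationary point with probability $2/3$ is

$$\widetilde\Theta\Big(n+\frac{n^{2/3}L^{2/3}\rho^{1/6}\Delta}{\epsilon^{11/6}}\Big).$$

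The same holds if only $\|\nabla f\|\le\epsilon$ is required, and under any additional bound $\rho'\ge\rho$.

The main term equals $n^{2/3}\kappa^{2/3}\mathcal K$. It is smaller than the two terms of Ge et al. (2019) by the factors $\kappa^{2/3}$ and $(n/\kappa^2)^{1/3}$. It is larger than the unrestricted optimum $\sqrt n\,\kappa\mathcal K$ by the factor $(n/\kappa^2)^{1/6}$.

## 4 Overview of Proof Techniques

This section states the main lemmas and derives the theorems from them. The lemmas are proved in Appendices A–C, and the standard facts we use are listed in Appendix D.

### 4.1 Forcing the Queries Away from the Snapshots

In the usual chain, $k$ successive links point in orthogonal directions. They carry the iterate only distance $\sqrt k$ from a snapshot, which makes the error of (1) too small for our purpose. We therefore add a clock that must advance with the chain.

We work in units where $\epsilon$ and $\rho$ are constants and $L$ is of order $\kappa$. For a chain of $K$ links, write

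$$x=(z,p,y,w_1,\dots,w_K)\in\mathbb R\times\mathbb R^{K+1}\times\mathbb R^D\times(\mathbb R^{D'})^K.$$

Here $D'=\lfloor d/(4K)\rfloor$, and $D\ge d/2$ takes up the remaining dimensions. We call $z$ the clock, $p$ the position, $y$ the register and $w_j$ the $j$-th lock. Link $j$ has a *hint* $u_j\in\mathbb R^D$ and a *key* $q_j\in\mathbb R^{D'}$. All hints and keys are independent uniform unit vectors.

Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define

$$\beta(t)=\psi(2-2|t|),\qquad \pi(y)=\frac{y}{\|y\|}\int_0^{\|y\|}\psi(3-t)\,dt,\qquad \Gamma(z)=k\,\big(\beta(z/k-l)\big)_{l=0}^{K}.$$

The map $\pi$ is the identity on the ball of radius 2, and $\|\pi\|\le3$. For $1\le j\le K$ let

$$s_j=\langle q_j,\pi(w_j)\rangle,\qquad a_j=\psi(4s_j-1),\qquad g_j=\psi\big(4\langle u_j,\pi(y)\rangle-1\big),$$

$$h_j=a_{j-1}\,\beta(2z-2j)\,\beta\big(\|p-\Gamma(z)\|^2\big),$$

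with $a_0=1$ and $a_{K+1}=0$. Finally, let $\varphi_0\equiv1$, let $\varphi_j(z)=\psi(2z-2j+\frac12)$ for $j\ge1$, and let $\Theta_j(z)=\int_0^z(\varphi_j-\varphi_{j+1})$. For absolute constants $1\ll A_1\ll A_2\ll A_3$, the average function is

$$
\begin{aligned}
F={}&A_3\Big(z-2\sum_{j=0}^Ka_j\Theta_j(z)\Big)+A_2\sqrt{1+\|p-\Gamma(z)\|^2}\\
&+A_1\Big(\tfrac12\|y\|^2-\sum_{j=1}^Kh_j\big(3+\langle u_j,\pi(y)\rangle\big)\Big)\\
&+\sum_{j=1}^K\Big(\tfrac12\|w_j\|^2-\big(\psi(8s_j-1)+a_{j+1}+h_jg_j\big)(3+s_j)\Big).
\end{aligned}\tag{3}
$$

Say that lock $j$ is open if $a_j=1$. The first term moves the clock to the first closed lock $j$, and the second moves the position to the curve $\Gamma$. The third then pulls the register toward $u_j$. Once the register arrives, the fourth reveals the key $q_j$.

The components come in pairs. For $1\le l\le\lfloor n/2\rfloor$, let

$$F_{2l-1},\,F_{2l}=F\pm\Big(\kappa\langle y,G_lp\rangle-A_1\sum_{j=1}^Kh_j\langle\xi_{l,j},\pi(y)\rangle\Big).\tag{4}$$

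Here $G_l\in\mathbb R^{D\times(K+1)}$ and $\xi_{l,j}\in\mathbb R^D$ have independent $N(0,1/D)$ entries. If $n$ is odd, let $F_n=F$. The average of the $F_i$ is exactly $F$. The matrices $G_l$ provide the main noise, and the $\xi_{l,j}$ mask the few directions in which that noise can be cancelled. Call the instance *valid* if all $\|G_l\|$ and $\|\xi_{l,j}\|$ are at most 3.

**Lemma 1.** Let $x^\circ=(0,\Gamma(0),0,\dots,0)$. For suitable $A_1,A_2,A_3$:

- (a) $F(x^\circ)-\inf F\le CK$.
- (b) For a valid instance, $\|D^2F_i\|\le C\kappa$ and $\|D^3F_i\|\le C$ everywhere.
- (c) $\|\nabla F(x)\|>1/10$ whenever $a_K=0$.

The next lemma shows that each snapshot helps with only $O(k)$ links, even if the method combines snapshots linearly.

**Lemma 2.** Let $k\ge C$.

- (a) On the support of $h_j$ we have $\|p-\Gamma(j)\|\le k/4$.
- (b) For any subspace $V\subseteq\mathbb R^{K+1}$, at most $6k\dim V$ links $j$ satisfy $\operatorname{dist}(\Gamma(j),V)<k/2$.

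### 4.2 Limiting What a Sample Reveals

Let $F_i^{(j)}$ be obtained from $F_i$ by replacing $g_j$ and $s_j,\dots,s_K$ by zero. This function does not involve $q_j,\dots,q_K$ or $u_{j+1},\dots,u_K$. It involves $u_j$ only through the third term of (3). Moreover,

$$F_i^{(j)}=F_i\text{ near }x\quad\text{if }s_j,\dots,s_K<\tfrac18\text{ at }x\text{ and }h_jg_j=0\text{ near }x.\tag{5}$$

Let $b=\lfloor c_0\min\{\kappa^2k^2,n/m\}\rfloor$ for a small constant $c_0$. The hypotheses of Theorem 1 ensure $b\ge1$.

We define a *simulated run* that maintains a frontier $j$, initially 1. Before each action, let $y$ be the register of the action's point, and let $V$ be the span of the positions of the listed snapshots. We increase $j$ for as long as one of the following holds:

- **Near:** $\operatorname{dist}(\Gamma(j),V)<k/2$.
- **Timeout:** $b$ samples have been answered at frontier $j$.
- **Hit:** $\langle u_j,\pi(y)\rangle\ge1/4$.

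We then answer the action using the functions $F_i^{(j)}$. After answering a snapshot, we increase $j$ once more. The run halts if $j$ exceeds $K$ or the method tries to exceed its budget.

**Lemma 3.** Suppose the method has $md$ bits of memory, takes at most $K$ snapshots, and $d\ge(CnK)^2$. Then each link is passed by a hit with probability at most $1/100$.

Intuitively, at a link that is not near, a sample shows the hint under noise of norm about $\kappa k$. It therefore carries $O(D/(\kappa k)^2)$ nats about the hint. The memory holds only $O(mD/n)$ nats about the noise of a random component. A hit requires $\Omega(D)$ nats.

### 4.3 Running SVRG Far from the Snapshot

Within a round of Algorithm 1, the sampling error of $v_t$ is at most $\sigma=4Lkr$. This can be far larger than $\epsilon$. The usual descent inequality loses $\eta^2L\sigma^2$ at every step, which we cannot afford. Inside the ball, however, $f$ is nearly quadratic, and the loss over the *whole round* is only $\widetilde O(\eta\sigma^2)$.

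Both lemmas below hold conditionally on everything up to Step 3 of the round.

**Lemma 4.** With probability at least $1-e^{-\iota/3}$, both of the following hold.

- (a) If the round leaves its ball at $x_\tau$, then $f(x_\tau)\le f(x_0)-\|x_\tau-x_0\|^2/(32\eta T)$.
- (b) If the round returns $\hat x$, then $\|\nabla f(\hat x)\|\le\epsilon$.

**Lemma 5.** If $\lambda_{\min}(\nabla^2f(x_0))\le-\gamma/2$, the round leaves its ball with probability at least $1-e^{-\iota/3}$.

Lemma 5 compares two trajectories with different perturbations. They share one snapshot throughout the round, so the snapshot terms cancel in their difference. This is why neither $\rho'$ nor stabilization is needed.

### 4.4 Proof of Main Theorems

**Proof of Theorem 1.** Let $\ell=C\sqrt{\epsilon/\rho}$ and $K=\lfloor c_1\mathcal K\rfloor\ge1$, and set

$$f_i(x)=10\epsilon\ell\,F_i(x^\circ+x/\ell).$$

Take $C$ large and then $c_1$ small. By Lemma 1(a,b), every valid instance satisfies Assumption 1 and has $\rho$-Lipschitz individual Hessians. It suffices to show that the corresponding method for the $F_i$ outputs a point with $\|\nabla F\|>1/10$. For small $c$, this method uses at most $K/(28k)$ snapshots and $Kb/4$ samples.

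We first count the increases of the frontier in the simulated run.

- Apply Lemma 2(b) to the span of the positions of all snapshots ever taken. Near links and snapshots together cause at most $(6k+1)K/(28k)\le K/4$ increases.
- Timeouts cause at most $K/4$ increases.
- By Lemma 3 and Markov's inequality, hits cause at most $K/4$ increases with probability at least $0.96$.

In that case the frontier never exceeds $K$.

While the frontier is at most $l$, no answer depends on $q_l$. By Fact 2, the probability that a given action has frontier at most $l$ and $s_l\ge1/8$ is at most $e^{-D'/1152}$. There are $O(nK)$ actions and $K$ keys, so with probability at least $0.99$ this never happens. By Fact 2, the instance is also valid with probability at least $0.99$.

Suppose all three events hold. Then $s_j,\dots,s_K<1/8$ at every point evaluated at frontier $j$, including earlier snapshots. Near the action's point, $g_j=0$ because there is no hit. Near each listed point, $h_j=0$ by Lemma 2(a), because link $j$ is not near. By (5), the simulated run coincides with the true run. Its output has $a_K=0$, so Lemma 1(c) applies.

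Thus with probability at least $0.94$ the instance is valid and the method fails. Averaging over instances gives the theorem. ∎

**Proof of Theorem 2.** By (2), $r^2/(\eta T)=\Delta/(\iota^8\mathcal K)$. For large $C_0$, with probability at least $1-\zeta$ the conclusions of Lemmas 4 and 5 hold in each of the first $\lfloor1+32\iota^8\mathcal K\rfloor$ rounds. Assume this.

Every round that leaves its ball lowers $f$ by more than $\Delta/(32\iota^8\mathcal K)$. Hence one of these rounds returns a point $\hat x$, and $\|\nabla f(\hat x)\|\le\epsilon$. By Lemma 5,

$$\lambda_{\min}(\nabla^2f(\hat x))\ge-\gamma/2-\rho r\ge-\gamma.$$

The number of samples is at most $T(1+32\iota^8\mathcal K)$.

A round with displacement $s>r$ lowers $f$ by at least $sr/(32\eta T)$. The displacements therefore sum to at most $32\iota^8\mathcal Kr$, and there are at most $1+32\iota^8\mathcal K/k$ snapshots.

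All iterates lie within $(1+32\iota^8\mathcal K)r$ of the origin. Every snapshot has $f(\tilde x)\le f(0)$, so $\|\nabla f(\tilde x)\|\le\sqrt{2L\Delta}$. The vectors $x_t$, $x_0$, $\tilde x$, $\tilde g$ and $\sum_tx_t$ thus need $O(\iota)$ bits per coordinate. We stop the algorithm if it exceeds any of these bounds. ∎

**Proof of Corollary 3.** Here $1\le\kappa\le\sqrt n$. Let $k=\lceil C(n/\kappa^2)^{1/3}\rceil$. Then $n/k$ and $\kappa^2k^2$ are both of order $n^{2/3}\kappa^{2/3}\le n$.

Theorem 2 gives the upper bound. If $m\le cn$, Theorem 1 gives the lower bound $c\mathcal K\min\{n^{2/3}\kappa^{2/3},n/m\}$, which is $\widetilde\Omega(n^{2/3}\kappa^{2/3}\mathcal K)$ for polylogarithmic $m$.

If $m>cn$, then $n$ is polylogarithmic and it suffices to show a cost of $\widetilde\Omega(\mathcal K)$. Take all components equal to the rescaled $F$, and answer the $t$-th action with $F^{(t+1)}$. As above, with probability at least $0.99$ every action $t\le K$ has $s_t,\dots,s_K<1/8$. Then $h_{t+1}=0$ near its point and near all listed points, so by (5) the answers are correct. More than $K$ actions are needed.

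For the additive $n$, take $f_i=\frac L2\|x\|^2$ for all $i$, and add $\pm2n\epsilon\langle e,x\rangle$ to $f_1$ for a fixed unit vector $e$. The gap is $2\epsilon^2/L\le\Delta$, and no point has gradient norm at most $\epsilon$ for both signs. A method of cost at most $n/10$ takes no snapshot and misses index 1 with probability at least $0.9$. For one of the signs, it fails with probability at least $0.45$. ∎

## 5 Conclusion

With a Lipschitz Hessian and $L^2/(n\rho)\le\epsilon\le L^2/\rho$, the cost of the best snapshot method with nearly linear memory scales as $n^{2/3}/\epsilon^{11/6}$. This is the same for first-order and second-order stationary points, and it does not depend on $\rho'$. No change to the update rule of Stabilized SVRG can go further.

Our bounds do not settle the range $\epsilon<L^2/(n\rho)$, where accelerated methods are faster than Lazy SVRG. We also do not claim that the dependence on $m$ in Theorem 1 is optimal for polynomially large $m$.

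## A Proofs for the Hard Instance

The matrix $D\pi(y)$ is symmetric. It has one eigenvalue $\alpha_\parallel$ along $y$ and one eigenvalue $\alpha_\perp$ on $y^\perp$. The radial profile of $\pi$ is concave, so $0\le\alpha_\parallel\le\alpha_\perp\le1$.

Derivatives of orders one to three are bounded by absolute constants for $\pi$, for $e\mapsto\sqrt{1+\|e\|^2}$, and for $e\mapsto\beta(\|e\|^2)$. The same holds for $\Gamma$, which has at most two nonzero coordinates at any $z$.

**Proof of Lemma 1.** (a) We have $F(x^\circ)=A_2$. For $j\ge1$ we have $0\le\Theta_j\le1$. The first bracket of (3) is therefore smallest when all $a_j=1$, where it equals $\int_0^z(2\varphi_{K+1}-1)\ge-(K+2)$. At most one $h_j$ is nonzero at any point, so the other terms sum to at least $-6A_1-18K$.

(b) The quadratic and bilinear terms have second derivative $O(\kappa)$ and third derivative zero. Each remaining summand of (3) and (4) has bounded derivatives of orders one to three.

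It remains to see that summing over $j$ costs no factor of $K$. At any point, only $O(1)$ summands contain a nonzero $h_j$ or a nonzero derivative of $h_j$ or $\Theta_j$. All other contributions are derivatives in the locks alone, and the $j$-th involves only $(w_j,w_{j+1})$. Split them into even and odd $j$. Each half acts on disjoint blocks, so its second and third derivatives are bounded by those of the largest block.

(c) Suppose $\|\nabla F(x)\|\le1/10$. Apart from $\frac12\|w_j\|^2$, every term of (3) depends on $w_j$ only through $s_j$, and is nonincreasing in $s_j$. Hence

$$\nabla_{w_j}F=w_j-\mu_jD\pi(w_j)q_j,\qquad \mu_j\ge\psi(8s_j-1)+a_{j+1}+h_jg_j.\tag{6}$$

We claim that $\mu_j\ge1$ implies $a_j=1$. If $\|w_j\|\le2$, then $s_j\ge\mu_j-0.1\ge1/2$. If $\|w_j\|>2$, the radial part of (6) gives

$$\mu_j\alpha_\parallel\big\langle q_j,w_j/\|w_j\|\big\rangle\ge1.9.$$

So this inner product is positive and $\mu_j\alpha_\perp\ge1$. The tangential part of (6) now shows that the component of $q_j$ orthogonal to $w_j$ has norm at most $0.1$. Since $\|\pi(w_j)\|\ge2$, again $s_j\ge1/2$. This proves the claim.

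If $a_j>0$, then $s_j>1/4$, so $\mu_j\ge1$ and $a_j=1$. Likewise $a_{j+1}=1$ implies $a_j=1$. Therefore, if $a_K=0$, there is a $j\le K$ with $a_0=\dots=a_{j-1}=1$ and $a_j=\dots=a_K=0$. We examine the other variables in turn.

- We have $\partial_zF=A_3(2\varphi_j(z)-1)+O(A_2)$. For $A_3\gg A_2$ this forces $|z-j|<1/4$.
- With $e=p-\Gamma(z)$, we have $\nabla_pF=A_2e/\sqrt{1+\|e\|^2}+O(A_1)$. For $A_2\gg A_1$ this forces $\|e\|^2\le1/2$. So $h_j=1$ and all other $h_l$ vanish.
- We have $\nabla_yF=A_1(y-D\pi(y)u_j)+O(1)$. For large $A_1$ this forces $\|y-D\pi(y)u_j\|\le1/2$. So $\|y\|\le2$, $\|y-u_j\|\le1/2$ and $g_j=1$.

Now (6) gives $\mu_j\ge1$ and hence $a_j=1$, a contradiction. ∎

**Proof of Lemma 2.** (a) On the support of $h_j$ we have $|z-j|\le1/2$ and $\|p-\Gamma(z)\|\le1$. Thus $\|p-\Gamma(j)\|$ is bounded by an absolute constant, which is at most $k/4$ for large $k$.

(b) Each $\Gamma(j)$ has at most two nonzero coordinates, both at most $k$, and one of them equals $k$. Each coordinate is nonzero for at most $2k$ values of $j$. By Cauchy–Schwarz, $\sum_j\langle\Gamma(j),v\rangle^2\le4k^3$ for every unit vector $v$. Hence

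$$\sum_j\|P_V\Gamma(j)\|^2\le4k^3\dim V.$$

A link with $\operatorname{dist}(\Gamma(j),V)<k/2$ contributes more than $3k^2/4$ to this sum. ∎

## B Proof of Lemma 3

Fix $j$. Write $u=u_j$ and $\Xi_l=(G_l,\xi_{l,j})$, and condition on all other parts of the instance. The variables $u,\Xi_1,\Xi_2,\dots$ are independent. Let $\mu$ be the Gaussian law of $\Xi_l$.

Let $Z_0$ be the method's state when the frontier becomes $j$, or a dummy symbol if this never happens. The run up to that moment does not involve $u$, so $I(u;Z_0)=0$.

For $0\le t<b$, let $E_t\in\{0,1\}$ indicate that a $(t+1)$-st sample is answered at frontier $j$. If $E_t=1$, let $Z_{t+1}$ be the state after that sample. Otherwise let $Z_{t+1}=Z_t$. A snapshot ends the stay at frontier $j$, so if link $j$ is passed by a hit, the state that hits is $Z_b$.

Fix $t$ and put $Y=(Z_t,E_t)$, so that $H(Y)\le md+2$. Let $i$ be the fresh index, which is independent of the past. By the chain rule,

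$$I(u;Z_{t+1})\le I(u;Z_t)+\log2+I(u;Z_{t+1}\mid Y,i).\tag{7}$$

Values of $Y$ with $E_t=0$ contribute nothing to the last term. An unpaired index contributes at most $(md+1)/n$. Now fix $Y$ with $E_t=1$ and an index in pair $l$. Replacing $\Xi_l$ by $-\Xi_l$ if necessary, we may assume that its sign in (4) is positive. Write $\Xi_l=(G,\xi)$.

**Absorbing the hint into the noise.** Let $x$ be the sample's point, with position $p$ and register $y$. Let $U$ be the span of $y$ and the registers of the listed snapshots, so $\dim U\le K+1$. Let $V$ be the span of the listed positions, and let $p_\perp=P_{V^\perp}p$.

Link $j$ is not near. By Lemma 2(a), $h_j$ vanishes near every listed point, and $h_j(x)\ne0$ implies $\|p_\perp\|\ge k/4$. With $\alpha_\perp$ the tangential eigenvalue of $D\pi(y)$, define

$$M=\frac{A_1h_j(x)\,\alpha_\perp}{\kappa\|p_\perp\|^2}\,(P_{U^\perp}u)\,p_\perp^\top,\qquad \Xi'=(G-M,\ \xi+P_Uu),$$

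where $M=0$ if $h_j(x)=0$. Then $\|M\|_F\le4A_1/(\kappa k)$.

We claim that the answer is unchanged if $(u,\Xi_l)$ is replaced by $(0,\Xi')$. The matrix $M$ vanishes on $V$, and $M^\top$ vanishes on $U$. So nothing changes at the listed points. At $x$, the value and the derivatives outside the register depend on $(u,\Xi_l)$ only through $G^\top y$ and $\langle u+\xi,\pi(y)\rangle$. Both are preserved. The register gradient depends on them only through

$$\kappa Gp-A_1h_j(x)\,D\pi(y)(u+\xi).$$

This is preserved because $\kappa Mp=A_1h_j(x)D\pi(y)P_{U^\perp}u$. Thus, given $Y$ and $i$, the state $Z_{t+1}$ is a randomized function of $\Xi'$.

**Bounding the information.** Let $\nu$ be the law of $\Xi_l$ given $(u,Y)$, and let $\nu'$ be the corresponding law of $\Xi'$. Let $Q$ agree with $\mu$, except that $P_U\xi$ has identity covariance on $U$. The law $Q$ depends only on $Y$. Since $\Xi'$ is a translate of $\Xi_l$,

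$$\mathrm{KL}(\nu'\|Q)=\mathrm{KL}(\nu\|\mu)+\mathbb E_\nu\log\frac{\mu(\Xi_l)}{Q(\Xi')}.$$

The logarithm of the ratio of densities equals

$$\tfrac D2\|M\|_F^2-D\langle M,G\rangle+\tfrac{\dim U}2\log D+\tfrac12\|P_U(\xi+u)\|^2-\tfrac D2\|P_U\xi\|^2.$$

The last two terms sum to at most 1. By Fact 3(b),

$$\mathbb E_\nu[-D\langle M,G\rangle]\le\mathrm{KL}(\nu\|\mu)+\tfrac D2\|M\|_F^2.$$

Therefore

$$\mathrm{KL}(\nu'\|Q)\le2\,\mathrm{KL}(\nu\|\mu)+\frac{16A_1^2D}{\kappa^2k^2}+\frac{K+1}2\log D+1.\tag{8}$$

The mean of $\mathrm{KL}(\nu\|\mu)$ over $(u,Y)$ is $I(\Xi_l;Y\mid u)$. By Fact 3(c), these quantities sum over $l$ to at most $md+2$. Each pair is drawn with probability $2/n$. Combining (7), (8) and Fact 3(a), and using $d\le2D$, we obtain

$$I(u;Z_{t+1})-I(u;Z_t)\le C\Big(\frac{D}{\kappa^2k^2}+\frac{mD}{n}+K\log D\Big).$$

Summing over $t<b$ gives $I(u;Z_b)\le Cc_0D+CnK\log D$.

By Fact 2, a state independent of $u$ hits with probability at most $e^{-D/288}$. So by Fact 3(d), the probability that $Z_b$ hits is at most $288\,(I(u;Z_b)+\log2)/D$. This is at most $1/100$ when $c_0$ is small and $d\ge(CnK)^2$. ∎

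## C Proofs for Lazy SVRG

Translate so that the round starts at $x_0=0$. Let

$$H=\nabla^2f(0),\qquad q(x)=\langle\nabla f(0),x\rangle+\tfrac12x^\top Hx,\qquad \mathcal F=\frac{r^2}{\eta T}.$$

Taking $C_0$ large makes $\iota$ exceed any required constant, and (2) gives

$$\eta T\rho r=1/\iota,\qquad \eta Lk\sqrt{T\iota}\le1/\iota,\qquad \max\{d,T\}\le e^{\iota/10}.\tag{9}$$

**Proof of Lemma 4.** Let $\tau\le T$ be the number of steps in the round. For $t<\tau$,

$$x_{t+1}=x_t-\eta\big(\nabla q(x_t)+\xi_t+e_t\big).\tag{10}$$

Here $\xi_t$ is the sampling error. It is a martingale difference with $\|\xi_t\|\le2L\|x_t-\tilde x\|\le\sigma=4Lkr$. The term $e_t$ collects the Taylor remainder, the error in $\tilde g$, the perturbation and the rounding, so $\|e_t\|\le4\rho r^2$. Set $\xi_t=e_t=0$ for $t\ge\tau$. By (9),

$$\mathcal E:=\eta\sigma^2\iota^2+\eta T(\rho r^2)^2\le C\mathcal F/\iota.$$

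We first show that for all $1\le t\le\tau$,

$$q(x_t)\le-\frac{\|x_t\|^2}{8\eta t}+C\mathcal E.\tag{11}$$

Both (10) and (11) split over the negative and nonnegative eigenspaces of $H$. We may therefore treat the two cases separately. The concentration bounds used below fail with total probability at most $CTe^{-\iota}\le e^{-\iota/3}$.

*Concave part.* Let $\nabla_s=\nabla q(x_s)$. By concavity,

$$q(x_t)\le-\eta\sum_{s<t}\langle\nabla_s,\ \nabla_s+\xi_s+e_s\rangle.$$

By Fact 1(b), $-\sum_{s<t}\langle\nabla_s,\xi_s\rangle\le\frac14\sum_{s<t}\|\nabla_s\|^2+2\sigma^2\iota$. Also $-\langle\nabla_s,e_s\rangle\le\frac14\|\nabla_s\|^2+\|e_s\|^2$. Hence

$$q(x_t)\le-\frac\eta2\sum_{s<t}\|\nabla_s\|^2+C\mathcal E.$$

On the other hand, (10) and Fact 1(a) give $\|x_t\|^2\le2\eta^2t\sum_{s<t}\|\nabla_s\|^2+C\eta t\mathcal E$. Together these prove (11).

*Convex part.* Let $\bar x_t$ be exact gradient descent on $q$ from 0, and put $A=\frac\eta2\sum_{s<t}\|\nabla q(\bar x_s)\|^2$. Since $0\preceq\eta H\preceq I$, the gradient norms are nonincreasing, and

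$$q(\bar x_t)\le-A,\qquad \|\bar x_t\|^2\le2\eta tA,\qquad \|\nabla q(\bar x_t)\|^2\le\frac{2A}{\eta t}.$$

The deviation from this path is

$$w=x_t-\bar x_t=-\eta\sum_{s<t}(I-\eta H)^{t-1-s}(\xi_s+e_s).$$

We have $\|(I-\eta H)^s\|\le1$ and $\|H^{1/2}(I-\eta H)^s\|^2\le1/(\eta(s+1))$. Apply Fact 1(a) to the $\xi_s$ and the triangle inequality to the $e_s$. Since $1+\log T\le\iota$, this gives $\|w\|^2\le C\eta t\mathcal E$ and $w^\top Hw\le C\mathcal E$. Consequently

$$q(x_t)=q(\bar x_t)+\langle\nabla q(\bar x_t),w\rangle+\tfrac12w^\top Hw\le-\frac A2+\frac{\|w\|^2}{\eta t}+C\mathcal E\le-\frac A2+C\mathcal E.$$

Since $\|x_t\|^2\le4\eta tA+C\eta t\mathcal E$, we again obtain (11).

*Part (a).* We bound the remainder $f(x_\tau)-f(0)-q(x_\tau)$. If $\tau=1$, it is at most $L\|x_1\|^2\le\|x_1\|^2/(16\eta)$.

If $\tau\ge2$, then $\|x_1\|\le r$, so $\eta\|\nabla f(0)\|\le2r$ by (9) and (10). Every step then has length at most $3r$. Thus $\|x_\tau\|\le4r$, and the remainder is at most $C\rho r^3=C\mathcal F/\iota$.

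In both cases, (11) and $\|x_\tau\|>r$ give

$$f(x_\tau)-f(0)\le-\frac{\|x_\tau\|^2}{16\eta T}+\frac{C\mathcal F}{\iota}\le-\frac{\|x_\tau\|^2}{32\eta T}.$$

*Part (b).* The map $\nabla q$ is affine, so averaging (10) gives

$$\nabla q(\hat x)=-\frac{x_T}{\eta T}-\frac1T\sum_{t<T}(\xi_t+e_t).$$

Since $\|\hat x\|\le r$, Fact 1(a) yields

$$\|\nabla f(\hat x)\|\le\frac r{\eta T}+\sigma\sqrt{\frac{2\iota}T}+5\rho r^2\le\frac{C\epsilon}{\iota^5}\le\epsilon.\qquad∎$$

**Proof of Lemma 5.** Let $-\lambda\le-\gamma/2$ be the smallest eigenvalue of $H$, with unit eigenvector $e$. Given $\theta$, draw $\theta'$ uniformly from the chord of the perturbation ball through $\theta$ in direction $e$. Run the round from both perturbations with the same snapshot and the same indices. Put $\omega=\theta-\theta'$.

The ratio of the volumes of the $(d-1)$-dimensional and $d$-dimensional balls of radius $\delta$ is at most $\sqrt d/\delta$. Hence $\|\omega\|<\delta e^{-\iota}$ with probability at most $2\sqrt d\,e^{-\iota}$. Fix a pair with $\|\omega\|\ge\delta e^{-\iota}$.

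Let $w_t=x_t-x_t'$. Up to rounding, $w_1=\omega$. While both runs are in the ball, the snapshot terms cancel, and for $t\ge1$,

$$w_{t+1}=(I-\eta H)w_t-\eta R_tw_t-\eta\chi_t+\varrho_t.$$

Here $\|R_t\|\le\rho r$, the term $\chi_t$ is a martingale difference with $\|\chi_t\|\le2L\|w_t\|$, and the rounding term satisfies $\|\varrho_t\|\le2\delta e^{-2\iota}$.

Put $\bar w_t=w_t/(1+\eta\lambda)^{t-1}$. The matrix $(I-\eta H)/(1+\eta\lambda)$ has norm 1 and fixes $\omega$. Stop at the first time that a run leaves the ball or $\|\bar w_t\|>2\|\omega\|$. Unroll the recursion and apply Fact 1(a) for each $t$. With probability at least $1-2Te^{-\iota}$, up to and including the stopping time,

$$\|\bar w_t-\omega\|\le\big(2\eta T\rho r+4\eta L\sqrt{2T\iota}\big)\|\omega\|+2T\delta e^{-2\iota}\le\|\omega\|/2,$$

where the last step uses (9). In particular, the second stopping condition never occurs. If both runs stayed in the ball, we would have

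$$2r\ge\|w_T\|\ge\tfrac12(1+\eta\gamma/2)^{T-1}\delta e^{-\iota}\ge\tfrac12e^{\iota^2/8-\iota}\delta.$$

This is impossible, because $r/\delta=\iota T\le e^{\iota}$.

So both runs stay with probability at most $2(\sqrt d+T)e^{-\iota}\le e^{-2\iota/3}$. Given the chord and the indices, the two runs are independent and identically distributed. By Jensen's inequality, a single run stays with probability at most $e^{-\iota/3}$. ∎

## D Tools

**Fact 1 (martingales).** Let $\xi_s$ be martingale differences in a Euclidean space.

- (a) If $\|\xi_s\|\le c_s$ for constants $c_s$, then $\|\sum_s\xi_s\|^2\le2\iota\sum_sc_s^2$ with probability at least $1-2e^{-\iota}$ (Pinelis, 1994).
- (b) If $\|\xi_s\|\le\sigma$ and the vectors $g_s$ are predictable, then with probability at least $1-e^{-\iota}$, for all $t$,
$$\sum_{s<t}\langle g_s,\xi_s\rangle\le\tfrac14\sum_{s<t}\|g_s\|^2+2\sigma^2\iota.$$
This follows from Hoeffding's lemma with parameter $1/(2\sigma^2)$ and Ville's inequality.

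**Fact 2 (random vectors and matrices).** If $u$ is uniform on the unit sphere of $\mathbb R^D$, $\|v\|\le1$ and $t>0$, then $\Pr[\langle u,v\rangle\ge t]\le e^{-Dt^2/2}$ (Ball, 1997). A $D\times B$ matrix with $B\le D$ and independent $N(0,1/D)$ entries has norm at most 3 with probability at least $1-e^{-D/2}$ (Davidson and Szarek, 2001).

**Fact 3 (information; see Polyanskiy and Wu, 2025).**

- (a) For any laws $Q_Y$ depending only on $Y$, we have $I(u;X\mid Y)\le\mathbb E\,\mathrm{KL}(P_{X\mid u,Y}\|Q_Y)$.
- (b) For laws $\nu,\mu$ and a function $\phi$, we have $\mathbb E_\nu\phi\le\mathrm{KL}(\nu\|\mu)+\log\mathbb E_\mu e^\phi$.
- (c) If the $\Xi_l$ are independent given $u$ and $Y$ is discrete, then $\sum_lI(\Xi_l;Y\mid u)\le H(Y)$.
- (d) If an event has probability at most $e^{-a}$ under the product of the marginals of $(u,Z)$, then its probability under the joint law is at most $(I(u;Z)+\log2)/a$. This is (b) with $\phi$ equal to $a$ times the indicator of the event.
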